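# The Limits of Static Segmental Models on Slowly Varying Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Russell's segmental hidden Markov model, a state selects a probability density, called the target, and then emits independent samples from it. This paper determines how closely such a model can follow a slowly varying gaussian autoregression when its targets, target distributions and durations are unrestricted. Loss is measured by relative entropy per frame.

For any stationary source with finite variance, finite differential entropies and excess entropy $E$, the least loss of a one-state model is at most $1+\log(1+E)$. For a smooth second-order autoregression with $E\to\infty$, no model with $e^{o(E)}$ states improves on this by more than $o(1)$. Diagonal gaussian targets lose about $E/4$ on the same source.

For an isotropic first-order autoregression and $N$ states, let $L=E-\log N\to\infty$. The least loss is $\frac12\log L+O(1)$ in one dimension and $\log L+O(1)$ in three or more. In two dimensions it is $\log L-\log\log L+\gamma_{\rm E}-1+o(1)$, where $\gamma_{\rm E}$ is Euler's constant.

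## Contents

1. Executive Summary
2. Introduction
3. Segmental Models and their Loss
4. Construction of Segmental Models
5. Lower Bounds for Segmental Models
6. Relationship with Variable Frame Rate Analysis
7. Conclusions

A. Proof of the occupation time limit

B. Proof of the upper bound in two dimensions

## 1 Executive Summary

Russell [1] identifies two weaknesses of hidden Markov models (HMMs) of speech: frames are independent given the states, and the signal is taken to be piecewise stationary. His segmental model addresses the first and retains the second. Its general definition allows any density as a target, but only gaussian targets are developed. This leaves two questions:

(i) How much can be gained by using other targets?

(ii) How much loss remains, whatever the targets, because segments are static?

Both are answered here for two families of gaussian autoregressions, in the limit of strong correlation between frames. For a rough scalar signal, gaussian targets are already optimal up to an additive constant. For smooth signals, and for rough signals in two or more dimensions, other targets give an unbounded gain. In every case some loss remains, and it grows without bound. The main part of the paper proves this for all static segmental models at once.

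## 2 Introduction

Consider a signal which moves slowly through acoustic space. A segmental model pays for its structure in two ways.

(a) **Loss of position.** Only the state is carried across a segment boundary, so the position of the signal must be described again in each segment. This favours long segments.

(b) **Loss of order.** All orderings of the frames in a segment are equally likely. This favours short segments.

The size of (b) depends on whether the order of the frames can be recovered from their positions, and hence on how often the signal revisits a neighbourhood. This is why smoothness and dimension enter the results.

Segment models are surveyed by Ostendorf, Digalakis and Kimball [2]. Holmes and Russell [3] introduced moving targets to represent dynamics, and Wegmann and Gillick [4] give empirical evidence of the dependence between frames which HMMs miss. Finesso, Grassi and Spreij [5] study the approximation of stationary processes by HMMs in relative entropy rate. For conventional models, counting states gives a simple lower bound, recalled in section 5.3. That bound fails for segmental models, because the target can hold unlimited information. No earlier bound of the present kind for unrestricted targets is known to the author.

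Several ideas in the proofs come from elsewhere.

- Resampling a block from its own empirical distribution is the device of Diaconis and Freedman [6]. The separation of a sequence into values and order is studied by Varshney and Goyal [7].
- The tests of section 5.1 are e-variables for exchangeability, in the sense of Ramdas et al. [8]. One of them adapts an argument of Pippenger and Golumbic [9] for counting induced cycles.
- The planar case uses the occupation time law of Kallianpur and Robbins [10] and a range estimate of Dvoretzky–Erdős type [11].

Section 3 gives definitions and states the results. Section 4 constructs the models and section 5 proves the lower bounds. Section 6 draws a consequence for variable frame rate analysis. Two calculations for the plane are placed in the appendices.

## 3 Segmental Models and their Loss

### 3.1 Definition of the models

Following section 4.1 of [1], an $N$-state *segmental model* consists of a semi-Markov process on $N$ states and, for each state $i$, a probability distribution $b_i$ on the set of probability density functions (pdfs) on $\mathbb R^n$. Self-transitions are allowed. At each visit to state $i$, a duration $d$ and a fresh target $v\sim b_i$ are drawn independently, and $d$ independent samples from $v$ are emitted. A segment of length $d$ therefore has density

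$$q_{i,d}(y_1,\dots,y_d)=\int\prod_{t=1}^d v(y_t)\,b_i(dv).$$

Two subclasses will be compared with the general class.

- In a *conventional* model each $b_i$ is concentrated on one arbitrary pdf. These are the hidden semi-Markov models, which include HMMs.
- In a *gaussian* model the target is $\mathcal N(c,\tau_i)$ with $c\sim\mathcal N(\mu_i,\gamma_i)$, as in section 5 of [1]. The covariances $\tau_i,\gamma_i$ are taken to be diagonal.

### 3.2 The loss

A *source* is a stationary process $(y_t)$ in $\mathbb R^n$ with finite variance, such that $(y_1,\dots,y_d)$ has a density $p_d$ with finite differential entropy $h_d$, and $h=\lim h_d/d$ is finite. The numbers $E_d=h_d-dh$ are non-negative and non-decreasing. Their limit $E$ is the *excess entropy*, the information shared by past and future. Logarithms are natural.

If a model gives density $Q_T$ to its first $T$ frames, its *loss* is

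$$\Delta=\liminf_{T\to\infty}\frac1T\,\mathbb E\log\frac{p_T(y_1,\dots,y_T)}{Q_T(y_1,\dots,y_T)}.$$

Let $\Delta_S(N)$, $\Delta_G(N)$ and $\Delta_C(N)$ be the infima of $\Delta$ over general segmental, gaussian and conventional models with at most $N$ states. All upper bounds below also hold with $\limsup$ in place of $\liminf$.

### 3.3 Autoregressive sources

Let $0<\rho<1$ and let the $\xi_t$ be independent standard gaussian vectors in $\mathbb R^n$. The source of order $k\in\{1,2\}$ is the stationary solution of $y_t=m_t+\xi_t$, where

$$m_t=\rho y_{t-1}\quad(k=1),\qquad m_t=2\rho y_{t-1}-\rho^2y_{t-2}\quad(k=2).$$

As $\rho\to1$, the first resembles a finely sampled diffusion and the second a finely sampled differentiable curve. Both have $h=\frac n2\log2\pi e$, and $E_d=E$ for $d\ge k$. Write

$$L=E-\log N,\qquad M=\lceil L\log L\rceil .$$

The dimension $n$ is fixed, constants may depend on it, and $L$ is assumed large. Variances refer to a single coordinate.

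**First order.** The variance is $s^2=1/(1-\rho^2)$ and $E=n\log s$. Hence $1-\rho\le e^{-2L/n}$. Also

$$\operatorname{Var}(y_j-y_0)=\frac{2(1-\rho^j)}{1-\rho^2}. \tag{1}$$

This is at most $2j$, and equals $j(1+o(1))$ uniformly for $j\le M+1$.

Compare $(y_0,\dots,y_M)$ with a standard gaussian random walk having the same initial distribution. The relative entropy is $Mn(1-\rho)^2s^2/2$. By Pinsker's inequality their total variation distance is at most

$$\sqrt{nM}\,e^{-L/n}. \tag{2}$$

**Second order.** The variance is $(1+\rho^2)/(1-\rho^2)^3$. The correlation at lag $j$ is $\rho^j\big(1+j\frac{1-\rho^2}{1+\rho^2}\big)$, which decreases with $j$. It follows that $E=-2n\log(1-\rho^2)$ and

$$\sigma^2:=\operatorname{Var}(y_1-y_0)=\min_{j\ge1}\operatorname{Var}(y_j-y_0)=\frac{2}{(1+\rho)^2(1-\rho^2)}.$$

In particular,

$$E_1=\tfrac34E+O(1),\qquad n\log\sigma=\tfrac14E+O(1). \tag{3}$$

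### 3.4 Statement of the results

**Claim 1.** *For every source with $E<\infty$,*

$$\Delta_S(1)\le\min_{d\ge1}\Big(\frac Ed+\log d\Big)\le1+\log(1+E),$$

*where $d$ ranges over the integers.*

The next claim shows that this is asymptotically best possible, including the constant 1.

**Claim 2.** *For the second-order source in any fixed dimension, as $E\to\infty$ with $\log N=o(E)$,*

$$\Delta_C(N)=\tfrac34E+o(E),\qquad \Delta_G(N)=\tfrac14E+O(\log E),\qquad \Delta_S(N)=\log E+1+o(1).$$

Let $\phi_j$ be the density of $\mathcal N(0,jI_n)$. For $n\ge3$ put $g=\sum_{j\ge2}\phi_j$ and

$$\delta_n=\int_{\mathbb R^n}\Big(\phi_1\log\frac{\phi_1+g}{\phi_1}+g\log\frac{\phi_1+g}{g}\Big)dx .$$

**Claim 3.** *For the first-order source, uniformly in $\rho$ and $N$ as $L\to\infty$,*

$$\Delta_C(N)=L+O(1),\qquad \Delta_G(N)=\tfrac n2\log L+O(1),$$

*and:*

*(i) if $n=1$, then $\Delta_S(N)=\frac12\log L+O(1)$;*

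*(ii) if $n=2$, then $\Delta_S(N)=\log L-\log\log L+\gamma_{\rm E}-1+o(1)$;*

*(iii) if $n\ge3$, then $\log L+1-\delta_n-o(1)\le\Delta_S(N)\le\log L+1+o(1)$. The constant $\delta_n$ is finite and tends to zero exponentially as $n\to\infty$.*

The upper bounds are proved in section 4 and appendix B, and the lower bounds in section 5.

## 4 Construction of Segmental Models

Every model in this section has a single fixed duration $d$. Divide the source into blocks of $d$ frames. Let $U_j$ be a fixed function, with at most $N$ values, of the first frame of block $j$. Take these values as the states, with the initial and transition probabilities of $(U_1,U_2)$.

The density $Q_T$ is a sum over state sequences. Keeping only the sequence $U_1,U_2,\dots$ gives

$$\Delta\le\frac1d\Big[H(U_2\mid U_1)-\mathbb E\log q_{U_1,d}(y_1,\dots,y_d)\Big]-h, \tag{4}$$

where $H$ is discrete entropy. It suffices here to consider multiples of $d$, because relative entropy increases with $T$.

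Suppose that $V$ is a pdf which is determined by the first block and has countably many possible values. Let $b_u$ be the distribution of $V$ given $U_1=u$. Keeping only the term $v=V$ in $q_{U_1,d}$ gives

$$\Delta\le\frac{H(U_2\mid U_1)+H(V\mid U_1)}d-\frac1d\sum_{t=1}^d\mathbb E\log V(y_t)-h. \tag{5}$$

### 4.1 A simple example

**Proof of Claim 1**

Use one state. Divide $\mathbb R^n$ into cubes of side $w$, and let $W_t=\lfloor y_t/w\rfloor$ index the cube containing $y_t$. Let $V$ be the average of the uniform pdfs on the cubes $W_1,\dots,W_d$. Then

$$-\log V(y_t)\le\log d+n\log w. \tag{6}$$

Rényi's theorem [12] states that if $Y\in\mathbb R^r$ has finite differential entropy and $H(\lfloor Y\rfloor)<\infty$, then $H(\lfloor Y/w\rfloor)+r\log w$ converges to that differential entropy as $1/w\to\infty$ through the integers. Finite variance ensures the second hypothesis. Hence

$$H(V)\le H(W_1,\dots,W_d)=h_d-nd\log w+o(1)\qquad(w\to0).$$

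Substituting in (5) gives $\Delta_S(1)\le E_d/d+\log d$. The last inequality of the claim follows on taking $d=\lfloor E\rfloor+1$. ∎

This also proves the upper bound on $\Delta_S$ in Claim 2.

### 4.2 Multi-state models for the first-order source

Let $K=\lfloor N^{1/n}\rfloor$ and put $U_1=\lfloor K\Phi(y_1/s)\rfloor$ coordinatewise, where $\Phi$ is the standard normal distribution function. The $K^n$ states are equally likely, so $H(U_1)\ge\log N-n\log2$.

The map $y\mapsto K\Phi(y/s)$ has slope at most $K/s\le e^{-L/n}\le 1$. Thus $|U_2-U_1|\le|y_{d+1}-y_1|+1$ in each coordinate. Recall that an integer random variable of variance $a$ has entropy at most $\frac12\log 2\pi e(a+\frac1{12})$. With (1), this gives the first of

$$H(U_2\mid U_1)=O(\log(d+1)),\qquad h(y_1\mid U_1)=h_1-H(U_1)\le L+O(1). \tag{7}$$

Here $h(\cdot\mid\cdot)$ is conditional differential entropy. For fixed $w$, the same entropy bound gives $H(W_1)\le E+O_w(1)$, while $H(U_1\mid W_1)\le n\log(w+2)$. Hence $H(W_1\mid U_1)\le L+O_w(1)$. For any $V$ determined by $W_1,\dots,W_d$ it follows that

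$$H(V\mid U_1)\le L+O_w(1)+d\,H(W_2-W_1). \tag{8}$$

**Conventional models.** Take $d=1$, and let state $u$ emit the conditional pdf of $y_1$ given $U_1=u$. Then (4) and (7) give $\Delta_C\le L+O(1)$.

**General targets.** Take $d=\lceil L\rceil$ and $V$ as in section 4.1. Each coordinate of $W_2-W_1$ has standard deviation at most $(1+o(1))/w+1$. So for small $w$,

$$H(W_2-W_1)\le h-n\log w+O(w)+o(1).$$

Equations (5) to (8) give $\Delta\le\log L+1+O(w)+o(1)$. Letting $L\to\infty$ and then $w\to0$ proves the upper bound in Claim 3(iii).

### 4.3 Gaussian targets

For one coordinate of a gaussian segment, completing the square gives

$$-\log q=\frac d2\log2\pi\tau+\frac12\log\Big(1+\frac{d\gamma}\tau\Big)+\min_c\Big[\frac{(c-\mu)^2}{2\gamma}+\sum_{t=1}^d\frac{(y_t-c)^2}{2\tau}\Big]. \tag{9}$$

The minimiser is the optimal target of [1]. An upper bound is obtained by putting $c=y_1$.

**First order.** Use the states of section 4.2 with $\tau=d=\lceil L\rceil$. In each coordinate let $\mu_u,\gamma_u$ be the mean and variance of $y_1$ given $U_1=u$. By (1), the bracket in (9) has expectation $O(d)$ at $c=y_1$.

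The conditional density is at most $K/s$, so $\gamma_u\ge1$ for large $L$. It is also log-concave. A log-concave density on $\mathbb R$ with variance $\gamma$ is bounded by $\gamma^{-1/2}$ [13, Lemma 5.5], so its entropy is at least $\frac12\log\gamma$. By (7), the second term of (9), summed over coordinates, therefore has expectation at most $L+O(1)$.

Now (4) gives $\Delta_G\le\frac n2\log L+O(1)$. This includes the upper bound in Claim 3(i).

**Second order.** Use one state with $\mu=0$, $\gamma=\operatorname{Var}y_1$, $d=\lceil E\rceil$ and $\tau=d^2\sigma^2$. Since $\operatorname{Var}(y_t-y_1)\le\tau$, the last two terms of (9) have expectation $O(d)$. Hence

$$\Delta_G\le n\log(d\sigma)+O(1)=\tfrac14E+O(\log E).$$

Finally, the model with independent frames and pdf $p_1$ gives $\Delta_C\le E_1=\frac34E+O(1)$.

## 5 Lower Bounds for Segmental Models

### 5.1 Analysis of the state model

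A family of positive functions $F_d(y_1,\dots,y_d)$ is a *test* for a class of targets if

$$\int F_d(y_1,\dots,y_d)\prod_{t=1}^dv(y_t)\,dy\le1$$

for every $d$ and every $v$ in the class. A test which is large on typical blocks of the source measures the loss of order. Two tests are needed.

**Claim 4.** *The following are tests for the class of all pdfs.*

*(A) Let $\kappa:\mathbb R^n\to(0,1)$ be measurable. Put $F_d=1$ for $d\le k$, and otherwise*

$$F_d=\prod_{t=k+1}^d(d-k)\,u_t(y_t),\qquad u_t(x)=\kappa(x-m_t)\prod_{j=k+1}^{t-1}\big(1-\kappa(x-m_j)\big).$$

*(B) Put*

$$F_d=(d-1)!\prod_{t=1}^{d-1}\frac{\phi_1(y_{t+1}-y_t)}{\sum_{j=t+1}^d\phi_1(y_j-y_t)}.$$

**Proof**

(A) The function $u_t$ is determined by $y_1,\dots,y_{t-1}$, and $\sum_tu_t\le1$ because the sum telescopes. Fix $v$ and put $a_t=(d-k)\int u_tv$. These $d-k$ positive numbers have sum at most $d-k$, so their product is at most 1. Therefore

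$$F_d\le\prod_{t=k+1}^d\frac{(d-k)u_t(y_t)}{a_t}.$$

Integrating against $v(y_d),v(y_{d-1}),\dots$ in turn shows that the right-hand side has expectation 1.

(B) Order $d$ given points at random as follows. Choose the first uniformly. Then repeatedly choose an unused point $x$ with probability proportional to $\phi_1(x-x')$, where $x'$ is the point chosen last.

The order $y_1,\dots,y_d$ is obtained with probability $F_d/d!$. So the average of $F_d$ over all permutations of its arguments is 1. The density $\prod_tv(y_t)$ is symmetric, and the result follows. ∎

### 5.2 Analysis of multi-state models

The next claim combines the loss of order with the loss of position. It has to allow for hidden boundaries, which may fall wherever the data favour the model. Write $y_I$ for the frames in an interval $I$.

**Claim 5.** *Consider the source of order $k\in\{1,2\}$ and a test $F$ for a class of targets. Let $B$ be a number and $(X_t)$ a stationary integrable sequence. Suppose that for every interval $I$ of length $d\le M$,*

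$$E_d-\log N-3\sqrt L+\log F_d(y_I)\ \ge\ Bd-\sum_{t\in I}X_t. \tag{10}$$

*Then every $N$-state model with targets in the class has*

$$\Delta\ge B-\mathbb EX_0-O(1/\log L).$$

**Proof**

The proof has three stages.

*Stage 1: the cost of a boundary.* For $I=[t,t+d-1]$ put

$$\iota_{t,d}=\log p(y_I\mid y_{<t})-\log p_d(y_I).$$

Its mean is $E_d$, and $\iota_{t,d}=\iota_{t,k}$ for $d\ge k$ by the Markov property. For $d\le k$, each of the two logarithms is a constant minus half a $\chi^2_{nd}$ variable. Hence $\operatorname{Var}\iota_{t,d}\le4n$.

Let $R_t=\sum_{d=1}^k(E_d-\iota_{t,d}-\sqrt L)_+$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$, its mean is $O(L^{-1/2})$. For all $d$,

$$\iota_{t,d}\ge E_d-\sqrt L-R_t. \tag{11}$$

*Stage 2: a bound for all segments at once.* Cut $I$ into $J=\lceil d/M\rceil$ consecutive pieces, all of length $M$ except possibly the last. Let $\tilde F(y_I)$ be the product of the tests on these pieces, and put

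$$\Lambda_{t,d,i}=\frac{q_{i,d}(y_I)\,\tilde F(y_I)}{p_d(y_I)}.$$

Under $q_{i,d}$ the pieces are independent given the target. So $\mathbb E\Lambda_{t,d,i}=\int q_{i,d}\tilde F\le1$. Define

$$Z_t=\log\Big(1+\sum_{i}\sum_{d\ge1}\frac{\Lambda_{t,d,i}}{Nd(d+1)}\Big),\qquad R'_t=(Z_t-\sqrt L)_+ .$$

Then $\mathbb Ee^{Z_t}\le2$, and hence $\mathbb ER'_t\le2e^{-\sqrt L}$. Also $\log d(d+1)\le2J\log(M+1)\le J\sqrt L$. Therefore, simultaneously for all $d$ and $i$,

$$\log\Lambda_{t,d,i}\le\log N+(J+1)\sqrt L+R'_t. \tag{12}$$

*Stage 3: summation.* Apply (10) to each piece of $I$. The first piece has length $\min(d,M)$, and $E_{\min(d,M)}=E_d$. For any other piece, of length $d'$, use $E_{d'}-\log N\le L$. This gives

$$\log\tilde F(y_I)\ge Bd-\sum_{r\in I}X_r-(E_d-\log N)-(J-1)L+3J\sqrt L .$$

By definition,

$$\log\frac{p(y_I\mid y_{<t})}{q_{i,d}(y_I)}=\iota_{t,d}+\log\tilde F(y_I)-\log\Lambda_{t,d,i}.$$

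Using (11), (12) and $J-1\le d/M$, it follows that

$$\log\frac{p(y_I\mid y_{<t})}{q_{i,d}(y_I)}\ge\Big(B-\frac LM\Big)d-\sum_{r\in I}(X_r+R_r+R'_r). \tag{13}$$

The density $Q_T$ is a convex combination of products $\prod_Iq_{i(I),|I|}(y_I)$, taken over partitions of $[1,T]$ into intervals labelled by states. A final segment which is cut short has a density of the same form. When (13) is summed over such a partition, the right-hand side does not depend on the partition or its labels. Hence

$$\log\frac{p(y_1,\dots,y_T\mid y_{\le0})}{Q_T(y_1,\dots,y_T)}\ge\Big(B-\frac LM\Big)T-\sum_{r=1}^T(X_r+R_r+R'_r).$$

The expectation of the left-hand side is $\mathbb E\log(p_T/Q_T)+E_T$, and $E_T\le E$. Divide by $T$, let $T\to\infty$, and use $L/M\le1/\log L$. ∎

### 5.3 Derivation of the lower bounds

Put $L'=L-4\sqrt L$. The inequality $x\ge1+\log x$, with $x=L'/d$, gives

$$L'+d\log d\ge d(\log L'+1). \tag{14}$$

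**Bounds from test (A)**

Define the non-negative variables

$$X_t=-\log\kappa(\xi_t)-\sum_{j=1}^M\log\big(1-\kappa(y_t-m_{t-j})\big).$$

For $d>k$, convexity gives $(d-k)\log(d-k)\ge d\log d-k(1+\log d)$. So for all $d\le M$,

$$\log F_d(y_I)\ge d\log d-\sqrt L-\sum_{t\in I}X_t .$$

By (14), condition (10) holds with $B=\log L'+1$ whenever $d\ge k$. The only other case is $k=2$, $d=1$. There (10) follows from (3) and $\log N=o(E)$. Thus

$$\Delta_S\ge\log L+1-\mathbb EX_0-o(1). \tag{15}$$

*The second-order source.* Take $\kappa(x)=(1-1/L)e^{-|x|^2/L}$. Then $-\mathbb E\log\kappa(\xi_0)=O(1/L)$, and $-\log(1-\kappa)\le L\kappa$.

The vector $y_0-m_{-j}=y_0-y_{-j}+\xi_{-j}$ is centred and gaussian, with standard deviation at least $\sigma-1$ in each coordinate. So $\mathbb E\kappa(y_0-m_{-j})\le\sqrt L/(\sigma-1)$ and

$$\mathbb EX_0\le O(1/L)+\frac{ML^{3/2}}{\sigma-1}.$$

This tends to zero, because $\sigma$ is exponentially large in $E$ by (3). Since $L\sim E$, equation (15) gives $\Delta_S\ge\log E+1-o(1)$.

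*The first-order source with $n\ge3$.* Take $\kappa=\phi_1/(\phi_1+g)$. The function $-\log(1-\kappa)$ is continuous and is at most $\phi_1/\phi_2=2^{n/2}e^{-|x|^2/4}$.

By (1), and because $(1-\rho)s\to0$, the vector $y_0-m_{-j}$ has variance $(j+1)(1+o(1))$ uniformly for $j\le M$. The $j$th term of the sum in $X_0$ therefore has mean $O(j^{-n/2})$. Dominated convergence gives

$$\mathbb EX_0\to-\int\phi_1\log\kappa-\int g\log(1-\kappa)=\delta_n .$$

This proves the lower bound in Claim 3(iii).

The binary entropy of $a$ is at most $2\sqrt{a(1-a)}$, so $\delta_n\le2\int\sqrt{\phi_1g}$. This is finite because $g$ is bounded. Moreover

$$\delta_n\le2\sum_{j\ge2}\int\sqrt{\phi_1\phi_j}=2\sum_{j\ge2}\Big(\frac{2\sqrt j}{1+j}\Big)^{n/2},$$

which is $O((8/9)^{n/4})$ as $n\to\infty$.

**Bounds from test (B)**

These concern the first-order source. Note that $\log(d-1)!\ge d\log d-d-\log d$. By (1), $-\mathbb E\log\phi_1(y_1-y_0)=h+o(1)$.

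*Two dimensions.* Put

$$G_t=\sum_{j=1}^M\phi_1(y_{t+j}-y_t),\qquad X_t=\log\frac{G_t}{\phi_1(y_{t+1}-y_t)}\ge0 .$$

For $d\le M$,

$$\log F_d(y_I)\ge d\log d-d-\sqrt L-\sum_{t\in I}X_t.$$

By (14), condition (10) holds with $B=\log L'$. Hence

$$\Delta_S\ge\log L-\log2\pi e-\mathbb E\log G_0-o(1).$$

By (2) and Claim 6 in appendix A, $2\pi G_0/\log M$ converges in distribution to a standard exponential variable. The logarithm of such a variable has mean $-\gamma_{\rm E}$. By (1), $2\pi G_0/\log M$ has bounded mean, so the positive part of its logarithm is uniformly integrable. Therefore

$$\mathbb E\log G_0\le\log\log M-\log2\pi-\gamma_{\rm E}+o(1).$$

Since $\log M\sim\log L$, this proves the lower bound in Claim 3(ii).

*Targets with independent coordinates.* For such targets, the product over the $n$ coordinates of the scalar test (B) is again a test. For a single coordinate put

$$G'_t=\sum_{j=1}^M\phi_1(y_{t+j}-y_t)\min\{1,(L/j)^{3/4}\}.$$

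By (1), $\mathbb EG'_0=O(\sqrt L)$. In an interval of length $d\le M$, the denominator of test (B) at time $t$ is at most $G'_t\max\{1,(d/L)^{3/4}\}$.

Let $X_t$ be the sum over coordinates of $\log\big(G'_t/\phi_1(y_{t+1}-y_t)\big)$. Then $X_t\ge0$, and Jensen's inequality gives $\mathbb EX_0\le\frac n2\log L+O(1)$. Writing $x=d/L$, the left-hand side of (10) is at least

$$d\Big[n\log L-n+\frac1{2x}+n\log x-\frac{3n}4\log_+x\Big]-\sum_{t\in I}X_t .$$

The sum of the terms involving $x$ is bounded below on $(0,\infty)$. So (10) holds with $B=n\log L-O(1)$, and

$$\Delta\ge\tfrac n2\log L-O(1).$$

This proves the lower bound on $\Delta_G$ in Claim 3. When $n=1$ it covers all targets, and proves the lower bound in Claim 3(i).

**Conventional models**

Let $\bar v$ be the average of the output pdfs. Then $Q_T\le\prod_tN\bar v(y_t)$, and $-\mathbb E\log\bar v(y_t)\ge h_1$. Hence $\Delta_C\ge E_1-\log N$. This gives the required bound for both sources.

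**Gaussian targets for the second-order source**

Consider one coordinate of a segment of length $d\ge2$, with increments $z_t=y_{t+1}-y_t$ and sample variance $\hat\tau=d^{-1}\sum_t(y_t-\bar y)^2$. Under any gaussian target its likelihood is at most $(2\pi e\hat\tau)^{-d/2}$.

Since $\sum_{t<d}z_t^2\le4d\hat\tau$, the quantity $8\hat\tau$ is at least the geometric mean of the $z_t^2$. As $2\pi e>8$, minus the log likelihood is at least

$$\frac d{d-1}\sum_{t<d}\log|z_t|\ \ge\ d\log\sigma-2\sum_{t<d}\log_+\frac{\sigma}{|z_t|}.$$

For a segment of length one, let $\bar q$ be the average of the $q_{i,1}$. Since $p_1\le e^{-E_1}$,

$$-\log q_{i,1}(y_t)\ge E_1-\log N-\log\Big(1+\frac{\bar q(y_t)}{p_1(y_t)}\Big).$$

By (3), $E_1-\log N\ge n\log\sigma$ for large $E$. The random terms subtracted in these two bounds are non-negative and have bounded means. Charge both kinds to every frame, so that the resulting bound is independent of the partition. Then $-\mathbb E\log Q_T\ge T(n\log\sigma-O(1))$, and hence $\Delta_G\ge\frac14E-O(1)$.

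This completes the lower bounds in Claims 2 and 3. ∎

### 5.4 Remarks on the derivation

The semi-Markov property was not used. The lower bounds hold for any distribution of states and durations, provided that targets are drawn independently from the $b_i$ given that sequence. They cannot be avoided by a better duration model or by longer memory in the state process.

The two tests play different roles. Test (B) uses only the symmetry of the segment density, and its factorial contributes about $\log d-1$ per frame. Test (A) uses independence given the target, and contributes about $\log d$. That extra nat is what makes the constant in Claim 2 exact.

## 6 Relationship with Variable Frame Rate Analysis

Section 6 of [1] interprets the gaussian segmental model as a form of variable frame rate analysis, in which boundaries adapt to the signal. Claim 5 allows for any such adaptation, because (13) holds for all intervals simultaneously. The models which attain the bounds, however, have constant duration.

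It follows that variable segment lengths reduce the least loss of the general model by only $o(1)$ nats per frame in the settings of Claims 2 and 3(ii). For the first-order source in any dimension the reduction is $O(1)$, for both general and gaussian targets. In these settings the unbounded gains come from the choice of target.

## 7 Conclusions

For the autoregressive sources considered here, the least loss of a static segmental model has been determined to within $o(1)$ for the second-order source and for the first-order source in the plane. In the remaining first-order cases it has been determined to within an additive constant, whose exact value is left open.

On the second-order source, with $\log N=o(E)$, gaussian targets reduce the loss of a conventional model from about $3E/4$ to about $E/4$. General targets reduce it to $\log E+1+o(1)$, and no static segmental model does better. On the first-order source, diagonal gaussian targets are optimal to within a constant exactly when the observations are scalar.

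These results concern the normalised likelihood, rather than recognition accuracy or the optimal-target score of [1]. The general constructions use very large families of targets, and no efficient training or decoding method is claimed for them.

## A Proof of the occupation time limit

The following is the gaussian case of the Kallianpur–Robbins law [10]. The usual moment proof is included for completeness.

**Claim 6.** *Let $S_j$ be a standard gaussian random walk in the plane, started at zero, and let $f$ be a bounded pdf. Then $(2\pi/\log r)\sum_{j=1}^rf(S_j)$ converges in distribution to a standard exponential variable as $r\to\infty$.*

**Proof**

Write $G=\sum_{j\le r}f(S_j)$ and fix an integer $a\ge1$. The density of $S_j$ is at most $1/(2\pi j)$. Ordering the times in $G^a$ and using the Markov property gives

$$\mathbb EG^a\le a!\Big(\|f\|_\infty+\sum_{j\le r}\frac1{2\pi j}\Big)^a.$$

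For a disc $D$ centred at zero, keep only the terms with distinct times, gaps at most $r/a$, and positions in $D$. This gives

$$\mathbb EG^a\ge a!\Big(\inf_{x\in D}\sum_{1\le j\le r/a}\mathbb E\,(f1_D)(x+S_j)\Big)^a\sim a!\Big(\frac{\log r}{2\pi}\int_Df\Big)^a .$$

Letting $D$ increase shows that the $a$th moment of $2\pi G/\log r$ tends to $a!$. These moments determine the exponential distribution. ∎

## B Proof of the upper bound in two dimensions

Consider the first-order source with $n=2$. Use the states of section 4.2 and $d=\lceil L\rceil$. Fix a *large* cell side $w$ and a small $\varepsilon>0$.

Let $\mathcal R$ be the number of distinct cells among $W_1,\dots,W_d$, and let $V_0$ be the uniform pdf on their union. The target is

$$V(x)=\frac{1-\varepsilon}d\sum_{j=1}^df(x-wW_j)+\varepsilon V_0(x),\qquad f(x)=\frac{e^{-|x|/w^2}}{2\pi w^4}.$$

### B.1 The cost of the target

A coordinate of $W_2-W_1$ can be non-zero only if, in that coordinate, $|y_2-y_1|>\sqrt w$ or $y_1$ lies within $\sqrt w$ of $w\mathbb Z$. Once $s\ge w$, this event has probability $O(w^{-1/2})$.

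Also $|W_2-W_1|\le|y_2-y_1|/w+1$ in each coordinate. So each coordinate of $W_2-W_1$ has mean absolute value $O(w^{-1/2})$. Comparison with the distribution on $\mathbb Z$ proportional to $w^{-|j|}$ gives $H(W_2-W_1)=O(w^{-1/2}\log w)$.

By (7) and (8), the first term of (5) is therefore at most

$$1+O(w^{-1/2}\log w)+o(1). \tag{16}$$

### B.2 The cost of the frames

The value $V(y_t)$ lies between $\varepsilon/(w^2d)$ and 1. By (2), replacing the block with a gaussian random walk changes $\mathbb E\log V(y_t)$ by $o(1)$. Make this replacement.

From any point of a cell, the walk makes on average at least $c_w\log d$ visits to that cell in the next $d$ steps, where $c_w>0$. Apply this at the first visit to each cell. There are only $2d$ visits in total up to time $2d$, so

$$\mathbb E\mathcal R\le\frac{2d}{c_w\log d}. \tag{17}$$

Let $t$ be uniform on $\{1,\dots,d\}$ and independent of the walk. Put

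$$Y=\frac{2\pi d}{\log d}V(y_t),\qquad \Gamma=\frac{2\pi}{\log d}\sum_{j=1}^df(y_j-y_t).$$

Since $|wW_j-y_j|\le\sqrt2\,w$,

$$Y\ge(1-\varepsilon)e^{-\sqrt2/w}\,\Gamma .$$

Given $t$, the walks forwards and backwards from $y_t$ are independent. The logarithms of their lengths, divided by $\log d$, tend to 1 in probability. By Claim 6, $\Gamma$ converges in distribution to the sum of two independent standard exponential variables. The logarithm of this sum has mean $1-\gamma_{\rm E}$.

The component $V_0$ gives $1/Y\le w^2\mathcal R\log d/(2\pi\varepsilon d)$, which has bounded mean by (17). The negative part of $\log Y$ is therefore uniformly integrable. Fatou's lemma now gives

$$\liminf_{L\to\infty}\mathbb E\log Y\ge1-\gamma_{\rm E}+\log(1-\varepsilon)-\frac{\sqrt2}w. \tag{18}$$

Substitute (16), (18) and $h=\log2\pi e$ into (5). Up to terms which vanish on letting first $L\to\infty$, and then $w\to\infty$ and $\varepsilon\to0$, the loss is at most

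$$1+\log\frac{2\pi L}{\log L}-(1-\gamma_{\rm E})-\log2\pi e=\log L-\log\log L+\gamma_{\rm E}-1 .$$

This is the upper bound in Claim 3(ii). ∎
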